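# Decision Problems for Two Undirected Graphs Without the Intersection Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two undirected graphs $R$ and $B$, on possibly different vertex sets, generate a graphoid, and Paz and Schulhoff gave a polynomial test for membership in it. One of the graphoid axioms, intersection, can fail for distributions with zero entries. We ask which independencies survive without it, and determine the complexity of both forms of the question.

1. Does a given triplet follow from $R$ and $B$ by the other four axioms? This is PSPACE-complete. We give a graphical algorithm, which is polynomial when the triplet has a bounded number of vertices outside the overlap of the graphs.

2. Does the triplet hold in every distribution on finite domains that satisfies both graphs? This is EXPTIME-complete, even when $B$ has only two edges.

Both lower bounds hold for triplets known to lie in the graphoid. An example on twelve vertices shows that the two questions can have different answers.

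## 1. Preliminaries & Motivation

A triplet $\langle X|Z|Y\rangle$ of disjoint sets of variables asserts that $X$ and $Y$ are independent given $Z$. The graphoid axioms are:

1. Symmetry: $\langle X|Z|Y\rangle\to\langle Y|Z|X\rangle$.
2. Decomposition: $\langle X|Z|YW\rangle\to\langle X|Z|Y\rangle$.
3. Weak union: $\langle X|Z|YW\rangle\to\langle X|ZY|W\rangle$.
4. Contraction: $\langle X|Z|Y\rangle\wedge\langle X|ZY|W\rangle\to\langle X|Z|YW\rangle$.
5. Intersection: $\langle X|ZY|W\rangle\wedge\langle X|ZW|Y\rangle\to\langle X|Z|YW\rangle$.

A set closed under axioms 1–4 is a *semigraphoid*. These four axioms are valid for all distributions. The fifth needs an assumption such as strict positivity.

Paz and Schulhoff [10] asked whether two graphs have consequences that need contraction, and gave polynomial algorithms for this question and for membership in the graphoid. Their method starts from a graph $R\otimes B$ obtained by intersection. Its conclusions may therefore be false when some combinations of values are impossible. This suggests the opposite question: which consequences of two graphs can be had without intersection?

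The four axioms are known to be complete when there are two premises [15], and when all triplets involve all the variables [3]. Two graphs on different vertex sets fall under neither result. Shachter [12] gave a graphical calculus for the four axioms. For arbitrary lists of premises, probabilistic implication is undecidable [4, 5], and it is co-NEXPTIME-hard for binary variables [8]. The closest result to ours, apart from [10], is Li's theorem that implication from two *directed* acyclic graphs is undecidable [6].

For two undirected graphs the picture is as follows.

| Meaning of "follows from $R$ and $B$" | Complexity |
|---|---|
| By axioms 1–5 | polynomial [10] |
| By axioms 1–4 | PSPACE-complete (Sections 4 and 5) |
| In all distributions on finite domains | EXPTIME-complete (Sections 7 and 8) |

Several of our tools are borrowed. Describing triplets by the vertex sets they exclude is the lattice method of [9]. The exchanges of Sections 6–8 are the chase of [7], and their binomial equations are those of [2]. The use of connected supports in place of positivity is known [11]. Encoding quantifiers by nested hypotheses is in the spirit of [13].

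## 2. Notations and Definitions

Juxtaposition of sets denotes union, and $V_t$ is the set of vertices of a triplet $t$. Triplets with $X$ or $Y$ empty belong to every semigraphoid. Variables have finite domains of arbitrary size.

For a graph $G$, let $[G]$ be the set of triplets over $V_G$ in which $Z$ separates $X$ from $Y$. A distribution is *Markov* to $G$ if it satisfies $[G]$. We define:

1. $CL_G(R,B)$, the closure of $[R]\cup[B]$ under axioms 1–5.
2. $CL_S(R,B)$, its closure under axioms 1–4.
3. $CL_P(R,B)$, the triplets true in every distribution Markov to both graphs.

Thus $CL_S\subseteq CL_P$. Put $C=V_R\cap V_B$.

For $U\subseteq V_G$, the induced subgraph is $G[U]$. The *restriction* $G_U$ joins two vertices of $U$ when $G$ has a path between them with no interior vertex in $U$. Hence $[G_U]$ consists of the triplets of $[G]$ over $U$. The set of neighbours of $z$ in $R_U$ is $N_U(z)$.

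A *cut* of $W$ is a partition into two nonempty sides. A set *crosses* the cut if it meets both sides. A family of sets *links* $W$ if every cut of $W$ is crossed by a member of the family.

## 3. Preliminary Lemmas

**Lemma 3.1:** If $t$ is nontrivial and $V_t$ lies in neither $V_R$ nor $V_B$, then $t\notin CL_P$.

**Proof:** Take the uniform distribution on the binary vectors of even parity on $V_t$, with all other variables constant. It violates $t$, and its marginals on $V_R$ and $V_B$ are products. □

By symmetry we assume from now on that $V_t\subseteq V_R$.

**Lemma 3.2:** Let $C\subseteq U\subseteq V_R$. A triplet over $U$ is in $CL_S(R,B)$ iff it is in $CL_S(R_U,B_C)$. The same holds for $CL_P$.

**Proof:** The "if" part is clear. For the converse, put $\pi(v)=\{v\}$ for $v\in U$. For $v\in V_R\setminus U$, let $\pi(v)$ be the set of vertices of $U$ adjacent to the component of $v$ in $R-U$. Define $\pi$ on $V_B\setminus C$ likewise, using $B-C$, and extend it to sets by unions.

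Let $\mathcal N$ be a semigraphoid over $U$ containing $[R_U]$ and $[B_C]$. Let $\mathcal N^\pi$ consist of the triplets $\langle X|Z|Y\rangle$ with

$$\pi X\cap\pi Y\subseteq\pi Z\quad\text{and}\quad\langle \pi X\setminus\pi Z\,|\,\pi Z\,|\,\pi Y\setminus\pi Z\rangle\in\mathcal N.$$

Each of axioms 1–4 for $\mathcal N^\pi$ follows from the same axiom for $\mathcal N$, and the two agree over $U$.

A component of $R-U$ with a neighbour outside $\pi Z$ is disjoint from $Z$. So a path from $\pi X$ to $\pi Y$ in $R_U-\pi Z$, even of length zero, yields a path from $X$ to $Y$ in $R-Z$. Hence $[R]\subseteq\mathcal N^\pi$, and similarly $[B]\subseteq\mathcal N^\pi$.

Taking $\mathcal N=CL_S(R_U,B_C)$ proves the first assertion. For the second, let $\mathcal N$ be the set of independencies of a distribution on $U$. Extend the distribution by letting each new variable $v$ be the tuple of variables $\pi(v)$. The extension satisfies $\mathcal N^\pi$. □

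## 4. Membership Algorithm

Let $C\subseteq U\subseteq V_R$. A cut $(A,A')$ of $W\subseteq U$ is *derivable in $U$* if $\langle A|U\setminus W|A'\rangle\in CL_S$. A nonempty set with no such cut is *solid in $U$*. A triplet over $U$ is *full* if it mentions every vertex of $U\setminus C$.

By weak union, no solid subset of $W$ crosses a derivable cut of $W$. Hence the union of two intersecting solid sets is solid, and the maximal solid subsets of $W$ partition it.

**Theorem 4.1:**

(i) A full triplet $\langle X|Z|Y\rangle$ over $U$ is in $CL_S$ iff no set solid in $U$ avoids $Z$ and meets both $X$ and $Y$.

(ii) A nonempty set $W$ is solid in $U$ iff all of the following hold:

- (a) $W$ is connected in $R_U$.
- (b) If $U=C$, then $W$ is connected in $B_C$.
- (c) For each $z\in U\setminus C$, the set $W-z$ is linked by $N_U(z)$ together with the subsets of $W-z$ that are solid in $U-z$.

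**Proof:** We use induction on $|U|$. Call a nonempty set *firm* if it satisfies (a)–(c). Let $\mathcal T$ be the set of triplets over $U$ for which no firm set avoids $Z$ and meets both $X$ and $Y$. Directly from this definition, $\mathcal T$ is a semigraphoid.

*Step 1: solid sets are firm.* A failure of (a) or (b) gives a derivable cut at once. Suppose (c) fails for a cut $(A,A')$ of $W-z$, named so that $A'$ misses $N_U(z)$. Put $S=U\setminus Wz$. By induction $\langle A'|S|A\rangle\in CL_S$, and $\langle A'|SA|z\rangle\in[R_U]$. Contraction gives $\langle A'|S|Az\rangle$. If $z\in W$, this is a derivable cut of $W$. Otherwise weak union gives one.

*Step 2: $\mathcal T\subseteq CL_S$.* Take a nontrivial $\langle X|Z|Y\rangle\in\mathcal T$ and use induction on $|U\setminus Z|$. The set $U\setminus Z$ is not firm, so it has a derivable cut $(A_1,A_2)$. Put $X_i=X\cap A_i$ and $Y_i=Y\cap A_i$.

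The triplet $\langle X_1|ZA_2|Y_1\rangle$ is in $\mathcal T$, hence in $CL_S$. Contraction with $\langle X_1|Z|A_2\rangle$ gives $\langle X_1|Z|A_2Y_1\rangle$, and so $\langle X_1|Z|Y\rangle$. Similarly we get $\langle X_2|Z|A_1Y_2\rangle$, and so $\langle X_2|ZX_1|Y\rangle$. One more contraction gives $\langle X|Z|Y\rangle$.

*Step 3: full triplets of $CL_S$ are in $\mathcal T$.* Let $\mathcal M$ consist of the triplets of $CL_S$ over $U$ that are in $\mathcal T$ or are not full. It contains $[R_U]$ and $[B_C]$ and is closed under axioms 1–3. By Lemma 3.2 it suffices to check contraction. Adding one vertex at a time, we may take the premises to be

$$\langle X|Z|Y\rangle\quad\text{and}\quad\langle X|ZY|z\rangle .$$

The only case needing proof is that in which the second premise is full and the first is not. Then $z\notin C$, the second premise is in $\mathcal T$, and the first is full over $U-z$.

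Suppose a firm set $W$ avoids $Z$ and meets $X$ and $Yz$. By the second premise it meets $Y$. Let $A$ be a maximal subset of $W-z$ that is solid in $U-z$ and meets $X$. By induction and the first premise, $A$ misses $Y$. Thus $A\ne W-z$, and by (c) the set $A$ contains some $u\in N_U(z)$.

We claim that $Az$ is solid in $U$. A derivable cut other than $(A,\{z\})$ would give, by decomposition, a cut of $A$ derivable in $U-z$. The cut $(A,\{z\})$ is refuted by making $u$ and $z$ the same fair coin and everything else constant, which is Markov to $R_U$ and $B_C$.

So $Az$ is firm by Step 1. It avoids $ZY$, meets $X$ and contains $z$, contradicting the second premise.

Step 3 shows that firm sets are solid. Both assertions follow. □

**Procedure Parts$(W,U)$**

1. If $W=\varnothing$, return the empty partition.
2. If (a) or (b) fails, let $A$ be a component of $W$ in the graph concerned and go to 5.
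3. For each $z\in U\setminus C$, compute Parts$(W-z,U-z)$. If some part $A\neq W-z$ misses $N_U(z)$, go to 5.
4. Return $\{W\}$.
5. Return Parts$(A,U)\,\cup\,$Parts$(W\setminus A,U)$.

**The Algorithm:** Given $t=\langle X|Z|Y\rangle$, put $U=C\cup V_t$. Accept iff no member of Parts$(U\setminus Z,U)$ meets both $X$ and $Y$.

**Theorem 4.2:** The algorithm decides membership in $CL_S(R,B)$ in polynomial space. With $n$ vertices and $k=|V_t\setminus C|$, it takes time $n^{O(k+1)}$.

**Proof:** Steps 2 and 3 of the procedure test (a)–(c), and any cut they find is derivable by Step 1 of the preceding proof. So the procedure returns the maximal solid subsets, and Theorem 4.1(i) applies.

The recursion has depth $O(n(k+1))$. A call leads to at most $2n$ calls with the same $U$, each making at most $k$ calls with one vertex fewer in $U\setminus C$. □

## 5. The Space Complexity of $CL_S(R,B)$

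**Theorem 5.1:** Membership in $CL_S(R,B)$ is PSPACE-complete, even for triplets in $CL_G(R,B)$.

All our constructions are *star pairs*: $V_B=C$, and the set $H=V_R\setminus C$ of *hidden* vertices contains no edge of $R$. Write $N_z$ for the neighbourhood of $z\in H$.

Let $J\subseteq H$. The *red graph at $J$* is $R[C]$ with a clique added on each $N_z$, $z\notin J$. The *blue graph at $J$* is $B$ with a clique added on each $N_z$, $z\in J$. Call $W\subseteq C$ *$J$-solid* if it is solid in $CJ$.

By Theorem 4.1, a nonempty $W$ is $J$-solid iff it is red-connected, is connected in $B$ when $J=\varnothing$, and for each $z\in J$ is linked by $N_z$ and its $(J-z)$-solid subsets.

**Lemma 5.2:**

1. A $J$-solid set is blue-connected.
2. Let $W$ be $J$-solid with $|W|\ge2$, and let $J'\subseteq J$. If $u\in W$ has no neighbour in $J\setminus J'$, then $u$ lies in a $J'$-solid subset of $W$ of size at least 2.
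3. An edge of $R$ contained in some $N_z$, $z\in J$, is $J$-solid.

**Proof:** Iterating the linking condition, a $J$-solid set is linked by its $J'$-solid subsets and the sets $N_z$, $z\in J\setminus J'$. Taking $J'=\varnothing$ gives 1, and the cut $(\{u\},W-u)$ gives 2. Assertion 3 follows by induction on $|J|$. □

**The construction.** Let $\Phi=Q_1x_1\cdots Q_nx_n\,\psi$ be a closed formula, where $\psi$ is built from literals by binary $\wedge,\vee$ and is not itself a literal. Deciding its truth is PSPACE-complete [14].

Put $\Phi_i=Q_{i+1}x_{i+1}\cdots Q_nx_n\,\psi$. For $\ell\in\{x_i,\neg x_i\}$, the *instance* $\Phi_i[\ell]$ is $\Phi_i$ with $x_i$ set so as to make $\ell$ true. We count $x_i$ as bound in it.

The *items* are the $2n$ literals and the *compound* items, namely the non-literal subformulas of $\Phi$ and the instances. Each compound item $f$ has two lists, each of which logically implies $f$:

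| $f$ | $P_f^1$ | $P_f^2$ |
|---|---|---|
| $d\wedge d'$, or $\forall x_i\Phi_i$ with instances $d,d'$ | $\{d,d'\}$ | $\{d,d'\}$ |
| $d\vee d'$, or $\exists x_i\Phi_i$ with instances $d,d'$ | $\{d\}$ | $\{d'\}$ |
| $\Phi_i[\ell]$ | $\{\ell,\Phi_i\}$ | $\{\ell,\Phi_i\}$ |

An item $e$ *blocks* a literal $\ell\neq e$ if the variable of $\ell$ is free in $e$. Fix a set $P$ of items, the *goal*.

The set $C$ has vertices $o$ and $\alpha$, vertices $m_e,g_e$ for each item, $h_f^1,h_f^2$ for each compound item, and $v_{e,\ell}$ whenever $e$ blocks $\ell$.

- $R[C]$ has the paths $m_e\,g_e\,o$ and $m_f\,h_f^1\,h_f^2\,o$, and the edges $v_{e,\ell}\,m_\ell$ and $\alpha\, o$.
- $B$ has the edges $m_e\,o$ and $g_e\,v_{e,\ell}$, the edges $h_f^j\,m_d$ for $d\in P^j_f$, and the edges $\alpha\, m_d$ for $d\in P$.

Each item $e$ has two hidden vertices, with neighbourhoods

$$N_{y_e}=\{o,g_e,h_e^2\}\cup\{v_{e,\ell},\,m_\ell: e\text{ blocks }\ell\},$$
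$$N_{y'_e}=\{m_e,g_e,h_e^1\}\cup\{v_{e,\ell}: e\text{ blocks }\ell\}.$$

Here and below, the vertices $h_e^j$ are omitted when $e$ is a literal.

Let $t=\langle\alpha|H|o\rangle$. By Theorem 4.1, $t\in CL_S$ iff no $H$-solid set contains $\alpha$ and $o$. Call $e$ *declared* at $J$ if at least one of $y_e,y'_e$ is outside $J$.

Informally, an item is proved by cutting $m_e$ away from $o$. This requires declaring $e$, which prevents any further assignment to its free variables.

**Lemma 5.3:** If the conjunction of $P$ is unsatisfiable, then $t\notin CL_S$.

**Proof:** Call $(J,\sigma)$ *admissible* if $\sigma$ is a consistent set of declared literals, and each declared literal outside $\sigma$ is blocked by a declared item. Let $E$ be the set of declared items logically implied by $\sigma$. Let $D(J,\sigma)$ consist of:

- $o$ and $\alpha$;
- $m_e,h^1_e,h^2_e$ for $e\notin E$;
- $g_e$ for $y_e\in J$;
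- $v_{e,\ell}$ for $y_e\in J$ and $\ell\notin E$.

We prove by induction on $|J|$ that $D=D(J,\sigma)$ is $J$-solid. The admissible pair $(H,\varnothing)$ then gives the lemma.

*Red connectivity.* It suffices to join each $m_e\in D$ to $o$ within $D$. For compound $e$, use $h^1_e,h^2_e$. For an undeclared literal, use $g_e$. A declared literal $\ell\notin E$ has a declared blocker $d$. If $y_d\notin J$, then $m_\ell\, o$ is a red edge. Otherwise $y'_d\notin J$, and $m_\ell\,v_{d,\ell}\,g_d\,o$ is a red path in $D$.

*The case $J=\varnothing$.* All items are declared, and no $g$ or $v$ vertex is present. For compound $f\notin E$, neither list of $f$ is contained in $E$. Nor is $P$. So $\alpha$ and every $h_f^j\in D$ have a $B$-neighbour $m_d\in D$, and $D$ is connected in $B$.

*Linking.* Let $z\in J$ be $y_e$ or $y'_e$. If $e$ is an undeclared literal with no declared blocker, put $\sigma'=\sigma\cup\{e\}$. Otherwise put $\sigma'=\sigma$. In the first case the variable of $e$ is free in no previously declared item.

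Hence $(J-z,\sigma')$ is admissible, and its set $E'$ is $E$ or $E\cup\{e\}$. Moreover, $E'\ne E$ only if $e$ was undeclared. By induction, $D'=D(J-z,\sigma')\subseteq D$ is $(J-z)$-solid. We attach the vertices of $D\setminus D'$ to it, using $N_z$ and Lemma 5.2(3).

- Let $z=y_e$. Then $N_z$ attaches $g_e$, $h_e^2$ and the $v_{e,\ell}$ to $o$. If $E'\ne E$, then $y'_e\in J-z$, so the edges $g_em_e$ and $m_eh_e^1$ are $(J-z)$-solid.
- Let $z=y'_e$. If $E'=E$, then $D'=D$. Otherwise $y_e\in J-z$. Then $N_z$ attaches $m_e$ and $h_e^1$ to $g_e\in D'$, and the edge $h_e^2o$ is $(J-z)$-solid.

Any remaining vertex of $D\setminus D'$ is some $v_{d,e}$ with $y_d\in J-z$. It is attached by the $(J-z)$-solid edge $v_{d,e}m_e$. □

**Lemma 5.4:** If $\Phi$ is true and $P=\{\Phi\}$, then $t\in CL_S$.

**Proof:** We first prove a claim by induction on compound items.

*Claim:* Suppose $y_f,y'_f\notin J$, and no declared item has a free variable that is bound in $f$. Let $\sigma$ assign the free variables of $f$ and make $f$ true. Then no $J$-solid set of size at least 2 contains $m_f$ and avoids all $m_\ell$, $\ell\in\sigma$.

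Suppose $W$ is such a set. To *open* an item $d$ means to remove $y_d,y'_d$ from $J$ and shrink $W$ to a set that is solid for the new $J$, contains $m_f$, and has size at least 2. Lemma 5.2(2) permits this, since the only hidden neighbour of $m_f$ is $y'_f$. Once $d$ is open, $g_d$ and the $v_{d,\ell}$ form a blue component, so they are outside $W$. This applies to $f$ from the start.

If $f=\Phi_i[\ell]$, first open $\ell$. No blocker of $\ell$ is declared. So the red neighbours of $m_\ell$ in $W$ are among the $v_{d,\ell}$, which have no other red neighbours. As $W$ is red-connected and contains $m_f$, we get $m_\ell\notin W$. Add $\ell$ to $\sigma$.

In every case there is now a list $P_f^j$ whose members are all true under $\sigma$. Open its compound members one after another. No variable is free in one member of the list and bound in another, so the induction hypothesis applies to each. In the end $W$ contains no $m_d$ with $d\in P_f^j$. These are the only blue neighbours of $h_f^j$, so $h_f^j\notin W$.

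The only possible red neighbour of $m_f$ in $W$ is $h_f^1$. Hence $j=2$, and red connectivity forces $W=\{m_f,h_f^1\}$. This set is not blue-connected, which proves the claim.

Now suppose an $H$-solid set contains $\alpha$ and $o$. Put $J=H\setminus\{y_\Phi,y'_\Phi\}$. By Lemma 5.2(2), $\alpha$ lies in a $J$-solid set of size at least 2. That set contains $m_\Phi$, the only blue neighbour of $\alpha$, contrary to the claim. □

**Proof of Theorem 5.1:** With $P=\{\Phi\}$, the two lemmas give a polynomial reduction, and Theorem 4.2 gives the upper bound. Finally, intersection applied to $\langle\alpha|o|m_\Phi\rangle\in[R]$ and $\langle\alpha|m_\Phi|o\rangle\in[B]$ yields $\langle\alpha|\varnothing|o\rangle$. Together with $\langle\alpha|o|H\rangle\in[R]$, this gives $t\in CL_G$. □

## 6. Independencies Missed by the Four Axioms

Fix a distribution Markov to a star pair, a value $\zeta$ of the variables $H$, and two values $\xi^0,\xi^1$ of the variables $C$ with $\Pr(\xi^i,\zeta)>0$.

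For $x\in\{0,1\}^C$, let $\xi^x$ take its coordinate $c$ from $\xi^{x_c}$. Call $x$ *$J$-feasible* if $\Pr(\xi^x,\zeta_J)>0$, and *feasible* if it is $\varnothing$-feasible. Let $M_z$ be the set of restrictions to $N_z$ of the $\{z\}$-feasible vectors. It contains both constant patterns.

Given $C$, the hidden variables are independent and the law of $z$ depends only on $N_z$. So $x$ is $J$-feasible iff it is feasible and $x|_{N_z}\in M_z$ for all $z\in J$.

Let $\Delta(x,y)$ be the set of coordinates where $x$ and $y$ differ. To *exchange* $x,y$ on $A$ is to swap their coordinates in $A$.

**Lemma 6.1:** If $x,y$ are $J$-feasible, so are the results of exchanging them on a union of components of $\Delta(x,y)$ in the red graph at $J$. For $J=\varnothing$, components in $B$ may be used as well.

**Proof:** The vectors agree on $C\setminus\Delta$. This set, together with $J$, separates the exchanged part from the rest of $\Delta$. The two parts are therefore conditionally independent. □

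**Theorem 6.2:** There is a pair on twelve vertices with $CL_S\neq CL_P$.

**Proof:** Apply the construction of Section 5 to just the two items $x_1,\neg x_1$, with both in $P$. The proof of Lemma 5.3 applies unchanged, so $t\notin CL_S$. Write $m,g,v,y,y'$ for the vertices of $x_1$, and use bars for those of $\neg x_1$.

Take any Markov distribution and any $\zeta,\xi^0,\xi^1$ as above. Since $\{g,v\}$ is a component of $B$, the vector that is 0 exactly on $g,v$ is feasible, and hence $\{\bar y,\bar y'\}$-feasible. Its difference from the zero vector has $\{m,\bar v\}$ as a red component. So some feasible vector has $(o,m,\bar m)=(0,1,0)$. Interchanging the two items, and also 0 and 1, gives one with $(o,m,\bar m)=(1,1,0)$.

The law of $\alpha$ given $o,m,\bar m$ depends only on $o$ by $R$, and only on $m,\bar m$ by $B$. It is therefore the same for $o=\xi^0_o$ and $o=\xi^1_o$. Since $\langle\alpha|o|H\rangle$ holds and $\zeta,\xi^0,\xi^1$ were arbitrary, $t$ holds. □

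## 7. Implication Algorithm

**Theorem 7.1:** Membership in $CL_P(R,B)$ is decidable in time $2^{O(n)}$, where $n$ is the number of vertices.

Under axioms 1–4, a triplet is equivalent to $|X||Y|$ triplets with singleton sides. So let $t=\langle a|Z|b\rangle$. By Lemma 3.2 we may assume that $V_B=C$ and $H=V_R\setminus C\subseteq V_t$. In this section $H$ may contain edges.

Let $\Omega_0$ be the set of binary vectors on $V_R$ that vanish on $Z$. For $x\in\Omega_0$, let $\bar x$ be its complement outside $Z$. An *erasure* replaces a coordinate in $H$ by $*$. Let $\Omega$ be the closure of $\Omega_0$ under erasures, and put

$$\Delta(x,y)=\{v:x_v\ne y_v\text{ or }x_v=*\}.$$

An exchange $(x,y)\to(x',y')$ is *allowed* if it is made on a union of components of $R[\Delta]$. When $x$ and $y$ are $*$ on all of $H$, a union of components of $B[\Delta\cap C]$ is also allowed.

A *table* is a function $F:\Omega\to[0,\infty)$ whose support is closed under erasures, and which satisfies $F(x)F(y)=F(x')F(y')$ for all allowed exchanges. Put

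$$\gamma(F)=\sum_{x\in\Omega_0}(-1)^{x_a+x_b}F(x)F(\bar x).$$

**Lemma 7.2:** $t\in CL_P$ iff $\gamma$ vanishes on all tables.

**Proof:** Put $W=V_R\setminus V_t\subseteq C$. Given a Markov distribution, interpret each of the symbols 0 and 1 at each vertex as some value of that variable, and read $*$ as summation. The resulting probabilities form a table.

Fix the interpretation on $V_t$ and sum $\gamma$ over all interpretations on $W$. The result is $2^{|W|+1}$ times a $2\times2$ minor of the matrix $\Pr(a,b,Z=\zeta)$, and every such minor arises. So $t$ holds if $\gamma$ always vanishes.

Conversely, let $\gamma(F)\neq0$. For positive $\lambda_v$, the function $F(x)\prod_{v\in W}\lambda_v^{x_v}$ is again a table. Sum its values on $\Omega_0$ over the coordinates in $W$, obtaining a $2\times2$ matrix. In the determinant of this matrix, $\prod_{v\in W}\lambda_v$ has coefficient $\gamma(F)/2$. After reweighting, we may thus assume that the determinant for $F$ is nonzero.

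In each coordinate of $H$ in turn, multiply the entries at symbols other than $*$ by $\varepsilon$, and subtract these new entries from the entry at $*$. Call the result $Q$. For small $\varepsilon>0$ it is nonnegative. Indeed, if $F(x)>0$ its term dominates $Q(x)$, and if $F(x)=0$ all terms vanish by the erasure condition.

Let $\eta$ be a random vector with law proportional to $Q$. Then:

- The law of $\eta_C$ is proportional to $F(\cdot,*,\dots,*)$, so it is Markov to $B$.
- $Q$ is proportional to $F$ on $\Omega_0$.
- Let $A,S,A'$ partition $V_R$, with no edge between $A$ and $A'$, and let $s$ contain no $*$. Then $\eta_A,\eta_{A'}$ are independent given $\eta_S=s$. This holds because the corresponding slice of $F$ has rank at most one, and our operations act separately on its rows and columns.

Define variables $\mathsf X_v$ as follows. If $\eta_v\ne*$, put $\mathsf X_v=\eta_v$. Otherwise $\mathsf X_v$ names the component of $v$ in $R[\{u:\eta_u=*\}]$ and gives the values of $\eta$ on its boundary. This distribution is Markov to $B$, and it violates $t$ because of the nonzero determinant.

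To check $R$, take $A,S,A'$ as above and fix a value of $\mathsf X_S$. Let $K$ be the union of the components it names, with boundary $\partial K$, and put $S'=(S\cup\partial K)\setminus K$. The conditioning event has the form $\{\eta_K=*,\ \eta_{S'}=s\}$ with no $*$ in $s$.

Put $A_0=A\setminus KS'$ and $A_0'=A'\setminus KS'$. No edge joins $KA_0$ to $A'_0$, so $\eta_{A_0}$ and $\eta_{A_0'}$ are independent on this event. A $*$-component meeting $A_0$ lies in $A_0$ and has its boundary in $A_0S'$. Hence, on the event, $\mathsf X_A$ is a function of $\eta_{A_0}$. The same holds for $A'$, so the distribution is Markov to $R$. □

**The Algorithm:**

1. For each $x\in\Omega_0$, compute the closure $L_x$ of $\{x,\bar x\}$ under erasures and allowed exchanges.
2. Put $x\sim y$ if $L_x=L_y$ and the formal sum $[x]+[\bar x]-[y]-[\bar y]$ lies in the real span of the sums $[u]+[v]-[u']-[v']$ given by allowed exchanges within $L_x$.
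3. Accept iff the signs $(-1)^{x_a+x_b}$ sum to zero on each class.

**Proof of Theorem 7.1:** The time bound follows from $|\Omega|\le3^n$. Put $\chi_x(F)=F(x)F(\bar x)$. If $\chi_x(F)>0$, then $F>0$ on $L_x$, so taking logarithms shows that $x\sim y$ implies $\chi_x=\chi_y$.

If $L_x\ne L_y$, the indicator of one of these sets is a table distinguishing $\chi_x$ from $\chi_y$. If only the span condition fails, choose $\lambda:L_x\to\mathbb R$ annihilating the exchange sums but not the tested sum. Then $e^\lambda$, extended by zero, is such a table. Thus $x\sim y$ iff $\chi_x=\chi_y$.

Tables form a monoid under pointwise multiplication. By Dedekind's lemma, distinct homomorphisms from a monoid to the multiplicative monoid of a field are linearly independent. So $\gamma$ vanishes on all tables exactly when the algorithm accepts. □

## 8. The Time Complexity of $CL_P(R,B)$

**Theorem 8.1:** Membership in $CL_P(R,B)$ is EXPTIME-complete, even for triplets in $CL_G(R,B)$ and star pairs in which $B$ has two edges.

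We reduce from the following problem. Given circuits $\mathrm{Base}(\omega)$ and $\mathrm{Rule}(\omega',\omega'',\omega)$ on $n$-bit words, let $\mathrm{Win}$ be the least set that contains the words satisfying Base, and contains $\omega$ whenever $\omega',\omega''\in\mathrm{Win}$ and $\mathrm{Rule}(\omega',\omega'',\omega)$ holds. Is a given word $\omega^*$ in Win? This expresses acceptance by alternating polynomial-space machines, so it is EXPTIME-hard [1].

We first encode the problem by guarded exchanges, and then realize those exchanges with two graphs.

**Guarded exchanges.** The *tape* consists of blocks $\omega_0,\omega_1,\omega_2$ of $n$ bits, bits $\mu_0,\mu_1,\mu_2,\theta$, and auxiliary bits. For $k$ modulo 3, choose a polynomial-size CNF $\Psi_k$, not mentioning $\mu_k$ or $\theta$, whose own auxiliary bits can be set to satisfy it iff

$$\mathrm{Base}(\omega_k)\ \vee\ \big(\mu_{k+1}\wedge\mu_{k+2}\wedge\mathrm{Rule}(\omega_{k+1},\omega_{k+2},\omega_k)\big).$$

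Take its clauses nonempty and without repeated variables, and then add $\neg\theta$ to each.

There are further bits called *tokens*: $c_0,c_1,c_2$, and one for each clause. The *region* of a clause token is the set of tapes satisfying the clause. The region of $c_k$ is the set of tapes with $\mu_k=0$ or $\omega_k\in\mathrm{Win}$. Every region contains the zero tape.

For a token $c$ and a tape bit $i$, define a conjunction $K(c,i)$, which is empty except in these cases:

- If $c$ belongs to the clause $\ell_1\vee\dots\vee\ell_s$ and $i$ is the variable of $\ell_j$, it is $\ell_{j+1}$, with indices read cyclically.
- If $c=c_k$ and $i$ is in $\omega_k$, it is $\neg\mu_k$.
- If $c=c_k$ and $i=\mu_k$, it consists of $\theta,c_{k+1},c_{k+2}$ and all clause tokens of $\Psi_k$.

The *registers* are the tape bits, the tokens, and three bits $p,q,r$. We express a literal $w$ by the equality $w=r$, and $\neg w$ by $w=p$. The following pairs of registers have *guards*, which are sets of equalities.

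| | Pair | Guard |
|---|---|---|
| G1 | any two among $p$, $r$ and the tape bits | every token equals $p$ |
| G2 | a token, with $p$ or $r$ | every tape bit equals $p$ |
| G3 | a token $c$ and a tape bit $i$ | $K(c,i)$ |
| G4 | $p$ and $q$ | $c_0\wedge\mu_0\wedge(\omega_0=\omega^*)$ |

Consider an exchange of register vectors $x,y$ along a cut of $\Delta(x,y)$. A pair is *separated* if it has one register on each side. The exchange is *legal* if:

- the guard of every separated pair holds in $x$, $y$ and both results; and
- $r\notin\Delta$ whenever $p,q$ are separated.

For $u\notin\{p,q\}$, no guard of a pair containing $u$ mentions $u$. So exchanging the constant vectors $\mathbf 0,\mathbf 1$ on $\{u\}$ is legal. We call these the *initial* exchanges.

**Lemma 8.2:** If $\omega^*\in\mathrm{Win}$, legal exchanges starting from $\mathbf 0,\mathbf 1$ produce a vector with $(p,q)=(0,1)$, and all vectors used on the way have $p=q$. Otherwise some set $T\ni\mathbf 0,\mathbf 1$ is closed under legal exchanges and has $p=q$ throughout.

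**Proof:** Suppose $\omega^*\in\mathrm{Win}$. Write $(S,\tau)$ for the vector with $p=q=0$, $r=1$, tape $\tau$, and exactly the tokens of $S$ equal to 1.

The initial exchanges produce unit vectors. Exchanging the unit vector at $r$ with the others gives every $(\{c\},0)$, and $(\varnothing,\tau)$ for unit tapes $\tau$. Exchanges under G1 then give all $(\varnothing,\tau)$.

Say that $c$ *reaches* $\tau$ if $(\{c\},\tau)$ can be produced. Pairs of tokens are unguarded, so tokens on the same tape can be joined and parted freely. Let $\tau,\tau'$ differ only in bit $i$ and satisfy the tape literals of $K(c,i)$. Suppose that the tokens $S$ of $K(c,i)$ reach both tapes. If $c$ reaches $\tau$, then exchanging $(Sc,\tau)$ with $(S,\tau')$ shows that $c$ reaches $\tau'$.

A clause token reaches its whole region. Indeed, from any satisfying tape these moves can make all its literals true, going backwards round the cycle. The moves are reversible, and the other bits are unrestricted.

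The token $c_k$ reaches all tapes with $\mu_k=0$. We show by induction on the derivation of $\omega\in\mathrm{Win}$, for all $k$ at once, that it reaches all tapes with $\omega_k=\omega$. Choose a tape with $\omega_k=\omega$ and $\theta=1$ that satisfies $\Psi_k$. In the base case take $\mu_{k+1}=\mu_{k+2}=0$. Otherwise set these bits to 1 and put the two premises in the other blocks. All tokens of $K(c_k,\mu_k)$ reach this tape for both values of $\mu_k$. So $c_k$ can move to $\mu_k=1$, and then freely in the bits outside $\omega_k,\mu_k$.

Finally take $(\{c_0\},\tau)$ with $\mu_0=1$ and $\omega_0=\omega^*$. Exchanging it with $\mathbf 1$ on $\{q\}$ is legal and gives the required vector.

Now suppose $\omega^*\notin\mathrm{Win}$. Call a vector *live* if $r\ne p$, and read its bits with $p$ as 0 and $r$ as 1. Let $T$ consist of the vectors with $p=q$ that are not live, or whose tape lies in the region of every token they carry. Consider a legal exchange of $x,y\in T$.

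If it separated $p,q$, one of $x,y$ would be live and satisfy G4, giving $\omega^*\in\mathrm{Win}$. So the results have $p=q$.

If $p$ or $r$ is in $\Delta$, or two tape bits are separated, then G1 or G2 applies. The results then have no tokens or have the zero tape, and so lie in $T$.

We may therefore assume that all four vectors are live and agree on $p,r$, and that each result has the tape of $x$ or of $y$. Take a result with the tape $\tau$ of $x$, say, carrying a token $c$ that $x$ lacks. Then $y$ carries $c$. Also $c$ is separated from every tape bit $i\in\Delta$, so $x$ satisfies all these $K(c,i)$.

If no bit relevant to the region of $c$ differs, then $\tau$ is in that region because the tape of $y$ is. Otherwise there are three cases.

- If $c$ is a clause token, some literal of its clause is true in $\tau$.
- If $c=c_k$ and a bit of $\omega_k$ differs, then $\mu_k=0$.
- If $c=c_k$ and $\mu_k$ differs, then $x$ has $\theta=1$ and carries the tokens of $K(c_k,\mu_k)$. Since $x\in T$, this forces $\omega_k\in\mathrm{Win}$.

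In each case $\tau$ is in the region of $c$. □

**The graphs.** The set $C$ contains the registers, a vertex $\alpha$ adjacent in $R$ to $p$ only, and the non-hidden vertices listed below. A hidden vertex $z_0$ is adjacent to all registers. Each guarded pair $\{u,v\}$ receives a *gadget* in $R$:

1. For each equality $w=w'$ of its guard, add a vertex $e$ adjacent to $w$ and $w'$.
2. For each of the two ends $w$ of that equality, add new *plugs* $\hat u,\hat v$, adjacent to $u,v$ respectively, and a hidden vertex with neighbourhood $\{w,e,\hat u,\hat v\}$.
3. For $\{p,q\}$ only, add one more plug at each of $p,q$, and join both to $r$.
4. Add a hidden vertex $z_{uv}$ adjacent to $u$, $v$ and all plugs of the gadget.

The graph $B$ has vertex set $C$ and the two edges $\alpha q$ and $qp$. Let $t=\langle\alpha|H|p\rangle$.

**Lemma 8.3:** If $\omega^*\in\mathrm{Win}$, then $t\in CL_P$.

**Proof:** Use the setting of Section 6. By $B$, every vector with $\alpha=q=p$ is feasible. A register vector *induces* a pattern on $N_z$ for each hidden gadget vertex $z$: plugs copy their registers, and $e$ copies $w$.

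*Claim:* Let $x,y\in M_{z_0}$ have $p=q$, and consider a legal exchange of them. Suppose their induced patterns lie in $M_z$ for every $z$ in the gadget of a separated pair. Then the results lie in $M_{z_0}$, and their induced patterns lie in these $M_z$.

Let $J$ consist of $z_0$ and these vertices $z$. Extend $x,y$ to $C$, using $\alpha=p$, the induced values in the gadgets of separated pairs, and zeros in the other gadgets. The guards make this consistent, and both extensions are $J$-feasible.

Put each new differing vertex on the side of the register it copies. No edge of $R[C]$ crosses the resulting cut. For the edges at $e$ this holds because $w=w'$ in all four vectors. For the edges from plugs to $r$ it holds by the second condition of legality. A neighbourhood $N_z$ with $z\notin J$ meets the difference set in at most one register, or within an unseparated pair. So Lemma 6.1 proves the claim.

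We next show that the hypothesis on induced patterns always holds. It holds for constant vectors, so the claim applies to the initial exchanges. Hence, for $z$ in the gadget of $\{u,v\}\neq\{p,q\}$, the set $M_z$ contains induced patterns with all four values of $(u,v)$. For $\{p,q\}$ the constant patterns supply the two values needed.

It remains to vary $w$ when $N_z=\{w,e,\hat u,\hat v\}$ and $w\notin\{u,v\}$. Take one of the patterns just obtained, and the constant pattern with the opposite value of $w$. Extend both by zeros, except that $\alpha,q$ copy $p$. As no guard mentions $q$, both extensions are $\{z\}$-feasible. They agree on $u,v$, since the only guarded pair containing $q$ also contains $p$. So the differing plugs form a union of red components at $\{z\}$. Exchanging on them gives the original pattern with $w,e$ flipped.

Thus every exchange in Lemma 8.2 can be carried out in $M_{z_0}$, and $\Pr(p=\xi^0_p,\ q=\xi_q^1)>0$. The law of $\alpha$ given $p,q$ depends only on $p$ by $R$, and only on $q$ by $B$. Therefore

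$$\Pr(\alpha\mid p=\xi^0_p)=\Pr(\alpha\mid q=\xi^1_q)=\Pr(\alpha\mid p=\xi^1_p).$$

Since $\langle\alpha|p|H\rangle$ holds and $\zeta,\xi^0,\xi^1$ were arbitrary, $t$ holds. □

**Lemma 8.4:** If $\omega^*\notin\mathrm{Win}$, then $t\notin CL_P$.

**Proof:** Put $M^*_{z_0}=T$. For other hidden $z$, let $M_z^*$ consist of the patterns constant on each edge of $R[N_z]$. Let $F$ be the indicator of those $x\in\Omega$ that have $\alpha=q=p$ and satisfy $x|_{N_z}\in M^*_z$ whenever $x_z\neq*$.

Then $\gamma(F)>0$, since all nonzero terms have $\alpha=p$ and the zero vector contributes. By Lemma 7.2 it suffices to show that the support of $F$ is closed under erasures and allowed exchanges. Erasures and exchanges in $B$ are immediate.

Consider an exchange of $x,y$ in $R$, and let $J$ be the set of hidden vertices erased in neither. An equality that holds in both vectors along an edge of $R$ is preserved. This takes care of $\alpha=p$, and of $M_z^*$ for $z\in J-z_0$. For $z\notin J$, each result agrees with $x$ or with $y$ on all of $N_z\cup\{z\}$.

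It remains to treat an exchange that separates two registers. Then $z_0\in J$, so both register vectors are in $T$. For each separated guarded pair $\{u,v\}$ we also have $z_{uv}\in J$. Its plugs therefore differ and lie on the sides of their registers, which forces every hidden vertex of the gadget into $J$.

Hence $w=e=w'$ holds in $x,y$ for each equality of the guard, and so also in the results. If $p,q$ are separated, the two extra plugs force $r\notin\Delta$. The exchange of register vectors is thus legal. Its results lie in $T$, and in particular have $p=q$. □

**Proof of Theorem 8.1:** The construction is polynomial, so Lemmas 8.3 and 8.4 give hardness. Theorem 7.1 gives the upper bound. As in Section 5, intersection applied to $\langle\alpha|p|q\rangle$ and $\langle\alpha|q|p\rangle$ leads to $t\in CL_G$. □
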